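\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\db}{\bar d}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{A Gap Between Polynomial and Exponential Message Lengths in Exponentially Secure Non-Interactive Authentication Based on Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two users and an active adversary observe $k$ symbols of a finite memoryless source. The users share no key. We ask how long a message they can authenticate in one transmission, with error probabilities exponentially small in $k$.

We prove that every such source is of one of three types: no message can be authenticated, or only polynomially long messages can, or exponentially long messages can. If authentication is possible at all, the last case occurs exactly when the one-way secret key rate is positive.

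The polynomial bound cannot be improved in general. In the binary satellite model, whenever authentication is possible and the one-way key rate is zero, every polynomial length is attainable and no longer one is.

The converse rests on a structure theorem for memoryless channels. Every output distribution splits into nearly decodable parts which, up to a small fraction of the symbols, have descriptions of polynomial length.
\end{abstract}

\section{Introduction}

Key distribution over noisy channels needs a public discussion, and against an active adversary this discussion must be authenticated. There are three standard ways to do so with unconditional security:
\begin{itemize}
\item hashing with a key shared in advance~\cite{GN,KSJ},
\item keyless authentication codes, which disclose selected symbols of the noisy strings~\cite{M97,MW},
\item hybrid protocols, which generate a short key with the help of a keyless code and then hash with it~\cite{YKM,YKMB}.
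\end{itemize}

Maurer and Wolf~\cite{M97,MW} showed that keyless authentication is possible exactly when the adversary cannot simulate the sender's observation. Yakovlev, Korzhik, Morales-Luna and Bakaev~\cite{YKMB} studied its cost in non-interactive protocols. Their code spends at least two source symbols per message bit. For this reason they shorten the public message by using extractors, by taking the seed from the source, and by passing to hybrid protocols.

This leads to the question of the present paper. How many bits can $k$ source symbols authenticate in one transmission, and is the intermediate key of a hybrid protocol necessary? The answer is not evident, because authentication remains possible for sources from which no key can be generated at a positive rate by one-way communication.

A secret key of $k$ bits authenticates messages of length exponential in $k$~\cite{GN,KSJ}. The same growth appears in identification codes~\cite{AD} and in authentication tags for arbitrarily varying channels~\cite{BPDK}. Related channel models are studied in~\cite{CJQ,Jiang,TL}, and one-way key agreement against an active adversary in~\cite{PJS}. The usual converse for identification describes an output distribution by exponentially many samples~\cite{HV}, so it gives only exponential bounds on the message length. We know of no published polynomial bound in the source model considered here.

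Let $S$ be the one-way secret key rate from sender to receiver, and let $P_d$ be the probability of deception. The contributions of this paper are the following.
\begin{enumerate}
\item For every finite memoryless source and every $\gamma>S$, a one-message protocol with $P_d\le e^{-\gamma k}$ and vanishing probability of false rejection authenticates only polynomially many bits (Theorem~\ref{th.conv}). This holds whatever the length of the authenticator.
\item If some function of the receiver's symbol is predicted better in mean square by the sender than by the adversary, then every polynomial length is attainable with exponentially small errors, even when $S=0$ (Theorem~\ref{th.poly}).
\item Every output distribution of a finite memoryless channel splits into nearly decodable parts, each close on average to a member of a fixed list of size $e^{\mathrm{poly}(k)}$ (Theorem~\ref{th.str}).
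\item For exponentially small errors, these results and known constructions give the three types of sources (Theorem~\ref{th.gap}). They also determine the type of every source of~\cite{YKMB} (Corollary~\ref{co.sat}).
\end{enumerate}

Section~\ref{sc.pre} gives the model and the known tools. Section~\ref{sc.prot} states the protocols and evaluates them. Section~\ref{sc.str} proves the structure theorem. Section~\ref{sc.att} derives the attack and the classification, and Section~\ref{sc.con} concludes.

\section{Main notions and procedures}\label{sc.pre}

Logarithms are natural, $g$ is the binary entropy function, and $|\cdot|$ is the Euclidean norm of a vector or the size of a set.

\subsection{Model for authentication and the efficiency criteria}

Alice (A), Bob (B) and Eve (E) hold strings $X^k,Y^k,Z^k$. These consist of $k$ independent samples of a known distribution $P_{XYZ}$ on finite alphabets. We write $\Y=\{1,\dots,q\}$ for the alphabet of B. In the {\em satellite model}, $X,Y,Z$ are the outputs of a uniform bit through independent binary symmetric channels with error probabilities $\pi_A,\pi_B<\frac12$ and $\pi_E\le\frac12$.

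To send $m\in\{0,1\}^\ell$, user A computes an authenticator $T$ from $(m,X^k)$ and transmits $(m,T)$. The authenticator ranges over an arbitrary finite set. User B accepts or rejects the received pair using $Y^k$. The adversary sees $Z^k$, chooses $m$, receives $T$, and delivers a pair $(m',T')$. All three parties may use private randomness and unlimited computation. The criteria are:
\begin{description}
\item[$\ell$:] the message length, $\ell\ge1$;
\item[$P_f$:] the largest probability, over $m$, that B rejects the unchanged pair;
\item[$P_d$:] the largest probability, over the strategies of E, that $m'\ne m$ and B accepts.
\end{description}
A length $\ell(k)$ is {\em attainable} if for some $\gamma>0$ and all large $k$ there is a protocol of at least this length with $P_f,P_d\le e^{-\gamma k}$.

\subsection{Known results on simulatability and key rates}\label{ss.known}

The source is {\em simulatable} if some channel $Z\to X'$ gives $P_{X'Y}=P_{XY}$. In that case E can run the algorithm of A on $X'^k$, so $P_f+P_d\ge1$~\cite{M97}.

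The {\em one-way secret key rate} is
$$S=\max\,[I(V;Y|U)-I(V;Z|U)],$$
where the maximum is over finite $U,V$ such that $(U,V)-X-(Y,Z)$ is a Markov chain.

\begin{thm}[see~\cite{AC} and {\cite[Ch.~17]{CK}}]\label{th.AC}
(a) If $(U,V)-X^k-(Y^k,Z^k)$ is a Markov chain, then $I(V;Y^k|U)-I(V;Z^k|U)\le kS$.

(b) Let $0<R<S$. From $j$ source symbols and one authentic string $F$ of $O(j)$ bits sent by A, the users can form keys of $\lfloor Rj/\ln2\rfloor$ bits. The keys differ with probability $e^{-\Omega(j)}$, and the key of A is within statistical distance $e^{-\Omega(j)}$ of a uniform key independent of $(F,Z^j)$.
\end{thm}

\subsection{Authentication based on hash functions}\label{ss.hash}

We use the standard polynomial construction (cf.~\cite{GN,KSJ}). Let $r\ge b$, and let the key be a uniform triple $a_0\in GF(2^r)$, $a_1,a_2\in GF(2^b)$. Read the message as a polynomial over $GF(2^r)$ with $2^{r-b}$ coefficients. Cut its value at $a_0$ into elements $c_1,\dots,c_{\lceil r/b\rceil}$ of $GF(2^b)$. The authenticator is $a_2+\sum_ic_ia_1^i$.

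It is independent of $(a_0,a_1)$, so counting roots gives $P_d\le(1+\lceil r/b\rceil)2^{-b}$. Take $b$ to be a small multiple of $k$. Then a key of $Rk/\ln 2$ bits authenticates $e^{R'k}$ bits with exponentially small $P_d$, for any $R'<R$.

\subsection{Entropy and transportation inequalities}

For distributions $P,Q$ on $\Y^k$, let $\db(P,Q)$ be the least expected fraction of differing symbols over all couplings. It is a jointly convex metric. Put $\omega(x)=g(\min\{x,\frac12\})+x\ln q$, a concave nondecreasing function. Fano's inequality applied to each coordinate, and Marton's inequality~\cite{Marton}, give respectively
\begin{eqnarray}
|H(P)-H(Q)|&\le&k\,\omega(\db(P,Q)),\label{eq.fano}\\
\db(P,Q)&\le&\sqrt{D(P\|Q)/(2k)}\quad\mbox{if $Q$ is a product.}\label{eq.marton}
\end{eqnarray}

On $\R^k$, all distributions below have finite second moments, and a distribution is identified with its density when it has one. We write $h$ for differential entropy, $J(\rho)=\E_\rho|\nabla\ln\rho|^2$ for Fisher information, and $W_2$ for the quadratic transportation distance. Conditional versions of $h$ and $J$ are averages over the condition. For $t>0$ put $\rho_t=\rho*N(0,tI)$. We use these facts.
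\begin{description}
\item[(F1)] (De Bruijn.) $\frac{d}{dt}h(\rho_t)=\frac12J(\rho_t)$. Moreover $J(\rho_t)$ is nonincreasing, $J(\rho_t)\le k/t$, and $h(\rho_t)\ge h(\rho)$.
\item[(F2)] By differentiation, $\nabla^2\ln\rho_t(v)=t^{-2}\Sigma_v-t^{-1}I$, where $\Sigma_v$ is the covariance of the sample from $\rho$ given its noisy value $v$. Hence
$$\ln\rho_t(v')\ge\ln\rho_t(v)+\langle\nabla\ln\rho_t(v),v'-v\rangle-|v'-v|^2/(2t).$$
\item[(F3)] (HWI inequality, \cite{OV} and \cite[Ch.~20]{Vil}.) For every $\rho'$, $h(\rho')\le h(\rho_t)+\sqrt{J(\rho_t)}\,W_2(\rho_t,\rho')$.
\item[(F4)] (Speed of the heat flow~\cite{OV,Vil}.) $W_2(\rho_t,\rho_{t+\tau})\le\frac\tau2\sqrt{J(\rho_t)}$.
\item[(F5)] (\cite{CCN} and tensorization.) Let $\rho$ be a product distribution on $[0,q]^k$ and $t\in[t_0,3t_0]$. Then $D(\rho'\|\rho_t)\le C\,\E_{\rho'}|\nabla\ln(\rho'/\rho_t)|^2$ for smooth positive $\rho'$, where $C$ depends only on $q$ and $t_0$.
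\item[(F6)] (Brascamp--Lieb~\cite{BL}.) If $\phi(y)-\lambda|y|^2/2$ is convex and $\lambda>0$, the density proportional to $e^{-\phi}$ has covariance at most $I/\lambda$.
\item[(F7)] (\cite[Theorem~1]{DK}.) Let $\lambda I\preceq\nabla^2\phi\preceq3\lambda I$ and $0<\beta\le\frac12$. Start at the minimizer of $\phi$ and apply $K$ steps
$$y\mapsto y-(\beta/\lambda)\nabla\phi(y)+\sqrt{2\beta/\lambda}\,\xi,$$
with independent standard Gaussian vectors $\xi$. The result is within $W_2$-distance $\sqrt{k/\lambda}\,[(1-\beta)^K+5\sqrt\beta]$ of the density proportional to $e^{-\phi}$. (The initial distance is at most $\sqrt{k/\lambda}$, by integration by parts.)
\end{description}

\section{Authentication protocols}\label{sc.prot}

\subsection{Statement of the protocols}

The first two protocols adapt those of~\cite{M97,MW,YKM,YKMB} and are included to make the classification complete. The third is new.

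\paragraph{AC-protocol.} Suppose that the source is not simulatable. Separate $P_{XY}$ from the compact convex set of distributions $P_{X'Y}$ that E can produce. This gives a function $\chi(x,y)\in[-1,1]$ and $\kappa>0$ with
$$\E\chi(X,Y)=\E\chi^*(Z)+5\kappa,\qquad \chi^*(z)=\max_x\E[\chi(x,Y)|Z=z].$$
Fix an integer $Q$ with $Q^\kappa\ge4$, and put $j=\lfloor k/Q\rfloor$ and $\ell=\lfloor\kappa^2j/4\rfloor$. By the Varshamov--Gilbert bound there are $2^\ell$ words of length $j$ over $Q$ letters, any two of which agree in at most $\kappa j$ places. Word $m$ selects one position from each of $j$ groups of $Q$ source positions. Call the selected set $\mathcal P_m$.
\begin{enumerate}
\item A sends $m$ and the symbols $t_i=X_i$, $i\in\mathcal P_m$.
\item B accepts if $\sum_{i\in\mathcal P_m}\chi(t_i,Y_i)\ge j(\E\chi(X,Y)-\kappa)$.
\end{enumerate}

\paragraph{Hybrid protocol.} Suppose also that $S>0$. Split the strings into three parts, the first two of lengths $\lfloor\delta k\rfloor$ and $\lfloor\delta'k\rfloor$, where $0<\delta'\le\delta$.
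\begin{enumerate}
\item A applies Theorem~\ref{th.AC}(b) to the second and third parts. She gets public strings $F_2,F_3$ and keys $K_2,K_3$.
\item A sends $F_2,F_3,m$. She authenticates $F_2$ by the AC-protocol on the first part, $F_3$ by hashing with $K_2$, and $m$ by hashing with $K_3$.
\item B forms his keys and accepts if all three tests succeed.
\end{enumerate}

\paragraph{Tensor protocol.} Suppose that some $f:\Y\to\R$ satisfies
\begin{equation}\label{eq.ms}
\E\big(\E[f(Y)|X]\big)^2>\E\big(\E[f(Y)|Z]\big)^2 .
\end{equation}
Normalize so that $\E f(Y)^2=1$, and let $M=\max|f|$. Denote the left side of~(\ref{eq.ms}) by $\rho^2$, with $0<\rho\le1$. Fix $\sigma>0$ such that $\sigma^2$ lies strictly between the two sides. For messages of length $k^d$, with $d\ge1$ an integer, choose an integer $n>d+1$ such that
\begin{equation}\label{eq.deg}
(1+2Mn)^{d+1}\sigma^{n-d-1}\le\rho^n/32,
\end{equation}
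and put $a=\rho^{2n}$. Define two vectors of dimension $k^n$:
$$\varphi(y^k)=\Big(\frac{f(y_i)}{\sqrt k}\Big)_{i\le k}^{\otimes n},\qquad
\psi(x^k)=\Big(\frac{\E[f(Y)|X=x_i]}{\sqrt k}\Big)_{i\le k}^{\otimes n}.$$
Each message $m$ has a public $r\times k^n$ matrix $\Gamma_m$. The number $r=\Theta(k)$ and the matrices are chosen below. Let $\mathcal T$ be the set of points of $(a/8)\mathbb Z^r$ of norm at most $3\sqrt r$. Comparing volumes gives $|\mathcal T|\le e^{c_2r}$, where $c_2>0$ depends only on $a$.
\begin{enumerate}
\item A sends $m$ and a point $T\in\mathcal T$ nearest to $\Gamma_m\psi(X^k)$.
\item B accepts if $T\in\mathcal T$ and $|\Gamma_m\varphi(Y^k)-T|^2\le(1-a/2)r$.
\end{enumerate}

\subsection{Performance evaluation of the protocols}

\begin{thm}\label{th.hyb}
If the source is not simulatable, some length $\Omega(k)$ is attainable. If also $S>0$, the length $e^{Rk}$ is attainable for every $0<R<S$.
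\end{thm}

{\em Proof.} In the AC-protocol, Hoeffding's inequality gives $P_f\le e^{-\kappa^2j/2}$. With a union bound it also shows that, except with probability $e^{-\kappa^2j/4}$, every $m'$ satisfies $\sum_{i\in\mathcal P_{m'}}\chi^*(Z_i)\le j(\E\chi^*(Z)+\kappa)$. Assume this, and condition on the view of E.

The symbols $Y_i$ with $i\in\mathcal P_{m'}\setminus\mathcal P_m$ are then independent, with laws $P_{Y|Z=Z_i}$. Their contribution to the test has mean at most $j(\E\chi^*(Z)+2\kappa)$. The other positions contribute at most $\kappa j$. Acceptance thus needs a deviation of $\kappa j$, which has probability at most $e^{-\kappa^2j/2}$.

In the hybrid protocol take $\delta'$ so small that $F_2$ fits into the AC-protocol. In a successful forgery, consider the first of $F_2,F_3,m$ that was changed. If it is $F_2$, the AC-protocol was deceived. Otherwise the key protecting it was formed from an unchanged public string. The three parts of the source are independent, so Theorem~\ref{th.AC}(b) and Section~\ref{ss.hash} bound this case by $e^{-\Omega(k)}$. False rejection is bounded in the same way. Taking $\delta$ small gives any $R<S$. \eop

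\begin{thm}\label{th.poly}
If~(\ref{eq.ms}) holds for some $f$, then the length $k^d$ is attainable for every $d\ge1$.
\end{thm}

By choosing among $2^{k^d}$ matrices, E can control polynomially many directions of $\varphi$. The next lemma shows that this is too few. Put $\zeta=(\E[f(Y)|Z=z_i]/\sqrt k)_{i\le k}$. Call $z^k$ {\em typical} if $|\zeta|\le\sigma$ and $(k^{-1}\sum_i\E[f(Y)^2|Z=z_i])^n\ge1-a/16$. By Hoeffding's inequality, $Z^k$ is typical except with probability $e^{-\Omega(k)}$.

\begin{lemma}\label{lm.sub}
There is $c_1>0$ such that, for all large $k$, all typical $z^k$ and all subspaces $\mathcal H$ of dimension at most $k^{d+1}$,
$$\Pr\big(\mathrm{dist}(\varphi(Y^k),\mathcal H)^2<1-a/4\ \big|\ Z^k=z^k\big)\le e^{-c_1k}.$$
\end{lemma}

{\em Proof.} Given $z^k$, write $\varphi(Y^k)=(\zeta+\xi)^{\otimes n}$. The coordinates of $\xi$ are independent, centered and bounded by $2M/\sqrt k$. Expand the power into $2^n$ terms. By~(\ref{eq.deg}), the terms with at most $d+1$ factors $\xi$ have total norm at most $\sqrt a/32$.

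Let $\theta$ be a term with $j\ge d+2$ factors $\xi$, and let $\xi'$ be an independent copy of $\xi$. Since $|\zeta|\le1$, the matrix $\Sigma=\E\theta\theta^{\top}$ has Frobenius norm satisfying
$$\|\Sigma\|_F^2\le\E\langle\xi,\xi'\rangle^{2j}=O(k^{-j}).$$
So the orthogonal projection $\Pi$ onto $\mathcal H$ satisfies
$$\E|\Pi\theta|^2=\mathrm{tr}(\Pi\Sigma)\le k^{(d+1)/2}\|\Sigma\|_F=O(k^{-1/2}).$$
For large $k$ we get $\E|\Pi\varphi|\le\sqrt a/16$. Hence $|\Pi\varphi|\le\sqrt a/8$ on a set of probability at least $\frac12$.

Changing $\delta k$ symbols moves $\varphi$ by at most $2nM^n\sqrt\delta$. Fix $\delta>0$ so that this is at most $\sqrt a/8$. By concentration of product measures, $Y^k$ is within Hamming distance $\delta k$ of the above set except with probability $e^{-\Omega(k)}$, and then $|\Pi\varphi|^2\le a/16$. Finally, $|\varphi|^2\ge1-a/8$ except with probability $e^{-\Omega(k)}$, by typicality and Hoeffding's inequality. All these bounds are uniform in $z^k$ and $\mathcal H$. \eop

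{\em Proof of Theorem~\ref{th.poly}.} We may take $d$ to be an integer. Put $r=\lfloor c_1k/(4c_2)\rfloor$, and draw $2^{k^d+1}$ independent matrices with standard Gaussian entries.

{\em False rejection.} The quantities $|\varphi|^2$, $\langle\varphi,\psi\rangle$ and $|\psi|^2$ concentrate exponentially at $1$, $a$ and $a$. So $|\varphi-\psi|^2\le1-7a/8$ and $|\psi|^2\le2$ except with probability $e^{-\Omega(k)}$. With a further exception of this order, chi-square bounds give $|\Gamma_m(\varphi-\psi)|^2\le(1-3a/4)r$ and $|\Gamma_m\psi|\le2\sqrt r$. The rounding error is then at most $a\sqrt r/16$, and B accepts. Thus, with probability at least $\frac12$ over the matrices, the rejection probability averaged over $m$ is $e^{-\Omega(k)}$.

{\em Deception.} Fix a typical $z^k$, a message $m$ and its matrix. Call $t$ {\em likely} if $\Pr(T=t|z^k,m)\ge e^{-2c_2r}$. The other values have total probability at most $e^{-c_2r}$. For a likely $t$, the law $Q$ of $Y^k$ given $(z^k,m,t)$ satisfies $Q\le e^{c_1k/2}P_{Y^k|z^k}$.

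Fix also $m'\ne m$ and $t'\in\mathcal T$, and let $\mathcal A$ be the set of $y^k$ for which B accepts $(m',t')$. Draw $N=k^{d+1}$ independent strings $Y^{(1)},\dots,Y^{(N)}$ from $Q$, independently of $\Gamma_{m'}$. Condition on the first $i-1$ strings and on their values $\Gamma_{m'}\varphi$.

By Lemma~\ref{lm.sub}, except with probability $e^{-c_1k/2}$, the vector $\varphi(Y^{(i)})$ has squared distance at least $1-a/4$ from the span of the preceding ones. Given such a string, $\Gamma_{m'}\varphi(Y^{(i)})$ is a spherical Gaussian vector with variance at least $1-a/4$ in each coordinate. A ball of given radius has the largest probability when it is centered at the mean. So the conditional probability that $Y^{(i)}\in\mathcal A$ is at most
$$p=e^{-c_1k/2}+\Pr\Big(\chi_r^2\le\frac{1-a/2}{1-a/4}\,r\Big)=e^{-\Omega(k)}.$$
Therefore $\E\,Q(\mathcal A)^N\le p^N$, and $\Pr(Q(\mathcal A)>2p)\le2^{-N}$.

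There are only $e^{O(k^d)}$ tuples $(z^k,m,t,m',t')$. With probability $1-o(1)$, all of those considered satisfy $Q(\mathcal A)\le2p$, and then $P_d\le e^{-\Omega(k)}$. Choose matrices for which both conclusions hold, and discard the half of the messages with the larger rejection probabilities. \eop

\section{Short descriptions of the output of a noisy channel}\label{sc.str}

In this section $X$ and $Y$ denote whole strings of length $k$. The input $X$ has an arbitrary distribution, and $Y$ is its output through a memoryless channel $W$.

\begin{thm}\label{th.str}
For every finite channel $W$ and every $\varepsilon>0$ there is $c$ with the following property. For each $k\ge2$ there is a list of at most $e^{k^c}$ distributions $Q_v$ on $\Y^k$ such that every input $X$ admits an index $V$, with $V-X-Y$ a Markov chain, satisfying
$$I(V;X|Y)\le\varepsilon k,\qquad \E\,\db(P_{Y|V},Q_V)\le\varepsilon .$$
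\end{thm}

For example, one can take $V=X$ for a code that B can decode, and a constant $V$ for a code whose output is nearly a product distribution. The content of the theorem is that one short list serves all inputs.

Decompositions into concentrated or weakly correlated parts are known from~\cite{Austin,Eldan}, and decompositions of graphs along slowly mixing walks from~\cite{ABS}. Here we also have to count the possible parts. We approximate a slightly smoothed output law by a density whose logarithm has a bounded Hessian. On this density we run the proximal sampler of~\cite{LST}. After a bounded number of steps, the information left about the starting point is almost a function of $X$. The law reached is close to a Lipschitz image of a Gaussian vector, and such images can be counted.

Fix $t_0\in(0,1)$. Throughout, $C$ denotes constants depending only on $q$ and $t_0$. Let $\tau>0$ be sufficiently small in terms of $q$ and $t_0$, with $t_0/\tau$ an integer. Put
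$$L=\tau^{-3},\qquad s=1/(4L).$$
We regard $Y$ as a point of $\R^k$ and write $\nu_t$ for its law convolved with $N(0,tI)$.

\subsection{Approximation by a regular density}

The first lemma is a weighted form of the log-concave projection of~\cite{DSS}.

\begin{lemma}\label{lm.proj}
Let $\nu=\nu_t$ with $t>0$. There are a density $p(y)=\exp(L|y|^2/2-u(y))$, with $u:\R^k\to\R$ convex, and a coupling of $R\sim p$ with $G\sim\nu$, such that $\E[G|R]=R$ and
\begin{equation}\label{eq.proj}
h(p)-h(\nu)\ge\tfrac L2\,\E|G-R|^2 .
\end{equation}
\end{lemma}

{\em Proof.} We minimize $D(\nu\|p)$ over densities of the stated form. The class contains the Gaussians, so the infimum $D_0$ is finite. Along a minimizing sequence, $\int\nu|\ln(\nu/p_i)|\le D(\nu\|p_i)+2$. Since $\nu$ is continuous and positive, the convex functions $u_i$ are bounded in $L^1$ on each ball. Hence a subsequence converges locally uniformly to a finite convex function.

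The corresponding limit $\tilde p$ has mass $z\in(0,1]$. Fatou's lemma, applied to $\nu\ln(\nu/p_i)-\nu+p_i\ge0$, gives $\int\nu\ln(\nu/\tilde p)-1+z\le D_0$. As $\ln z\le z-1$, the density $p=\tilde p/z$ is a minimizer.

Let $\phi\ge0$ be convex with $\E_\nu\phi<\infty$, and let $\delta>0$. Comparing $p$ with the normalization of $pe^{-\delta\phi}$ gives
$$\delta\,\E_\nu\phi\ge-\ln\E_pe^{-\delta\phi}\ge\E_p(1-e^{-\delta\phi}).$$
Letting $\delta\to0$ we get $\E_p\phi\le\E_\nu\phi$. Truncation from below extends this to all convex $\phi$. Strassen's theorem~\cite{Str} states that this ordering is equivalent to the existence of a coupling with $\E[G|R]=R$. The ordering also gives $\E_pe^{\alpha|y|^2}<\infty$ for some $\alpha>0$.

By H\"older's inequality, $\E_pe^{\delta u}=\int p^{1-\delta}e^{\delta L|y|^2/2}$ is then finite for small $\delta>0$. Also $u$ is bounded below by an affine function. Comparing $p$ with the normalization of $pe^{\delta u}$ gives $\delta\E_\nu u\le\ln\E_pe^{\delta u}$, and so $\E_\nu u\le\E_pu$. Consequently
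$$0\le D(\nu\|p)=-h(\nu)-\tfrac L2\E|G|^2+\E_\nu u\le h(p)-h(\nu)-\tfrac L2\big(\E|G|^2-\E|R|^2\big).$$
The last bracket equals $\E|G-R|^2$. \eop

This lemma readily gives $W_2(p,\nu)\le Cs\sqrt k$. We need a small factor in place of $C$, and we obtain it by choosing the noise level.

\begin{lemma}\label{lm.close}
For some $t\in[t_0,2t_0]$, the coupling of Lemma~\ref{lm.proj} satisfies
$$w:=(\E|G-R|^2)^{1/2}\le Cs\sqrt{\tau k}.$$
\end{lemma}

{\em Proof.} Divide $[t_0,2t_0]$ into intervals of length $\tau$. By (F1), one of them, $[t,t+\tau]$, satisfies $J(\nu_t)-J(\nu_{t+\tau})\le C\tau k$. Write $\nu=\nu_t$, $b=\nabla\ln\nu$ and $J=J(\nu)\le Ck$. By (F2),
$$h(p)\le-\E\ln\nu(R)\le h(\nu)+\E\langle b(G),G-R\rangle+w^2/(2t).$$
Since $L\ge2/t_0$, combining this with~(\ref{eq.proj}) gives
\begin{equation}\label{eq.w}
Lw^2/4\le\E\langle b(G),G-R\rangle .
\end{equation}
In particular $w\le C\sqrt k/L$.

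Let $G'$ be a conditionally independent copy of $G$ given $R$. Then $\E|G-G'|^2=2w^2\le\tau^4k$. Using fresh randomness, generate from $G'$ a vector $G''\sim\nu_{t+\tau}$ optimally coupled with it. Put $\Delta=2(G''-G')/\tau$. By (F4), $\E|\Delta|^2\le J$, and so $\E|G''-G|^2\le C\tau^2k$. Now (F1) and (F2) give
\begin{eqnarray*}
\tfrac\tau2(J-C\tau k)&\le&h(\nu_{t+\tau})-h(\nu)\ \le\ -\E\ln\nu(G'')-h(\nu)\\
&\le&-\E\langle b(G),G''-G\rangle+C\tau^2k\\
&\le&-\tfrac\tau2\,\E\langle b(G),\Delta\rangle+C\tau^2k .
\end{eqnarray*}
Thus $-\E\langle b(G),\Delta\rangle\ge J-C\tau k$, and therefore $\E|b(G)+\Delta|^2\le C\tau k$.

Given $R$, the vector $\Delta$ is independent of $G$, so $\E\langle\Delta,G-R\rangle=0$. We may therefore replace $b(G)$ by $b(G)+\Delta$ in~(\ref{eq.w}). The Cauchy--Schwarz inequality gives $Lw\le C\sqrt{\tau k}$. \eop

Fix this $t$ and $p$. The density of $R$ given its noisy value at variance $2s$ satisfies the hypothesis of (F6) with $\lambda=1/(2s)-L=1/(4s)$. By (F2), the density $\bar p=p_{2s}$ satisfies
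\begin{equation}\label{eq.hess}
-I/(2s)\preceq\nabla^2\ln\bar p\preceq I/(2s).
\end{equation}

\subsection{Counting the distributions of a short walk}

For any density $\bar p$ satisfying~(\ref{eq.hess}), define a Markov chain $R_0,R_1,\dots$ by two steps:
\begin{enumerate}
\item Add independent $N(0,sI)$ noise to $R_i$, obtaining $R_i'$.
\item Draw $R_{i+1}$ from the density proportional to $\bar p(y)\exp(-|y-R_i'|^2/(2s))$.
\end{enumerate}
The second step samples from the posterior distribution, so $\bar p$ is stationary.

\begin{lemma}\label{lm.net}
Given $q,s,j_0$ and $\eta>0$, there is $c$ such that for each $k\ge2$ some list of at most $e^{k^c}$ distributions on $\R^k$ has the following property. For every $\bar p$ satisfying~(\ref{eq.hess}), every starting point and every $j\le j_0$, the projection of $R_j$ onto $[0,q]^k$ has a law within $W_2$-distance $\eta\sqrt k$ of a member of the list.
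\end{lemma}

{\em Proof.} When $R_i'=v$, the second step has potential $\phi_v(y)=-\ln\bar p(y)+|y-v|^2/(2s)$. It satisfies the hypothesis of (F7) with $\lambda=1/(2s)$. Choose $\beta$ and then $K$ so that the error in (F7) is at most $\eta'\sqrt k$, where $\eta'=2^{-j_0}\eta/3$. Let $\Psi(v,\xi_1,\dots,\xi_K)$ be the last iterate.

The minimizer of $\phi_v$ is $2$-Lipschitz in $v$, by strong convexity. Each iteration is $(1-\beta)$-Lipschitz in $y$, and depends on $v$ only through the added term $2\beta v$. By induction, $\Psi$ is $2$-Lipschitz in $v$. It is also $\sqrt{4\beta sK}$-Lipschitz in $(\xi_1,\dots,\xi_K)$.

Replace the second step of the chain by $\Psi$. The $W_2$-errors $e_i$ after $i$ steps satisfy $e_0=0$ and $e_{i+1}\le2e_i+\eta'\sqrt k$. Hence the projected law of $R_j$ is within $\eta\sqrt k/3$ of the law of $\Phi(\xi)$, where $\xi$ is standard Gaussian in $\R^{n_0k}$ and $\Phi:\R^{n_0k}\to[0,q]^k$ is $\Lambda$-Lipschitz. The constants $n_0$ and $\Lambda$ depend only on $s,j_0,\eta$.

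The Jacobian of $\Phi$ has $k$ rows, so $\sum_i\E|\nabla\Phi_i(\xi)|^2\le k\Lambda^2$. In the Hermite expansion, this sum counts the squared norm of the part of degree $n$ with weight $n$. Truncation at degree $n=\lceil9\Lambda^2/\eta^2\rceil$ therefore changes $\Phi$ by at most $\eta\sqrt k/3$ in $L^2$.

The truncated map lies in the ball of radius $q\sqrt k$ in a fixed Euclidean space of dimension at most $k(n_0k+1)^n$. This ball has an $(\eta\sqrt k/3)$-net with at most $(1+6q/\eta)^{k(n_0k+1)^n}$ points. The laws of the maps in this net form the list. \eop

\subsection{Proof of Theorem~\ref{th.str}}

{\em Step 1: a time at which little information is lost.} Run the chain with $\bar p=p_{2s}$ and $R_0\sim\bar p$. Put $I_j=I(R_0;R_j)$. Since $\E|R_0|^2\le Ck$,
$$I_1\le I(R_0;R_0')\le\tfrac k2\ln(1+C/s).$$
The sequence $I_j$ is nonnegative and nonincreasing. Hence there is $j_0$, depending only on $q,t_0,\tau$, such that $I_j-I_{j+1}\le\tau sk$ for some $1\le j\le j_0$. By data processing,
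\begin{equation}\label{eq.stall}
I(R_0;R_j')\ge I_j-\tau sk .
\end{equation}

Convolution does not increase $W_2$. So (F3) gives
\begin{equation}\label{eq.h3}
h(R_j')=h(p_{3s})\le h(\nu_{t+3s})+C\sqrt k\,w .
\end{equation}
By (F1) and Lemma~\ref{lm.close}, the right side is at most $h(\nu_t)+Csk$. Also $h(R_j)\ge h(p)\ge h(\nu_t)$ by~(\ref{eq.proj}). Applying (F1) conditionally on $R_0$, and then~(\ref{eq.stall}), we get
$$\tfrac s2J(R_j'|R_0)\le h(R_j'|R_0)-h(R_j|R_0)\le h(R_j')-h(R_j)+\tau sk\le Csk .$$
Thus $J(R_j'|R_0)\le Ck$.

{\em Step 2: return to the true output law.} Using fresh randomness, generate from $R_j$ a vector $G_0\sim\nu_{t+2s}$ with $\E|G_0-R_j|^2\le w^2$. Let $G_r=G_0+\sqrt r\,\xi$, where $\xi$ is an independent standard Gaussian vector. Given $R_0$, the laws of $G_s$ and $R_j'$ are at mean square $W_2$-distance at most $w^2$. By (F3) and the Cauchy--Schwarz inequality,
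$$h(G_s|R_0)\le h(R_j'|R_0)+C\sqrt k\,w .$$
Together with~(\ref{eq.stall}), (\ref{eq.h3}) and Lemma~\ref{lm.close}, this gives
$$I(R_0;G_s)\ge I_j-Cs\sqrt\tau\,k .$$
On the other hand, $I(R_0;G_{s/2})\le I_j$ by data processing. By (F1), the derivative of $I(R_0;G_r)$ in $r$ is $-\frac12[J(G_r|R_0)-J(G_r)]$. So for some $r\in[s/2,s]$ the bracket is at most $C\sqrt\tau k$.

Write $G^*=G_r$. Its density is $\nu^*=\nu_{t^*}$, where $t^*=t+2s+r\in[t_0,3t_0]$. Let $\nu^*(\cdot|R_0)$ be its conditional density. The unconditional score is the conditional expectation, given $G^*$, of the conditional score. Hence
\begin{equation}\label{eq.fish}
\E\Big|\nabla\ln\frac{\nu^*(G^*|R_0)}{\nu^*(G^*)}\Big|^2=J(G^*|R_0)-J(G^*)\le C\sqrt\tau\,k .
\end{equation}

{\em Step 3: the use of memorylessness.} The vector $G^*$ has exactly the law of $Y$ plus $N(0,t^*I)$ noise. Draw $(X,Y)$ from the corresponding posterior distribution given $G^*$, with fresh randomness. Then $(X,Y)$ has its original law, and $X-Y-G^*-R_0$ is a Markov chain.

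Given $X$, the law of $G^*$ is a smoothed product distribution, so (F5) applies to it. Further conditioning on $R_0$ multiplies its density by a constant times $\nu^*(\cdot|R_0)/\nu^*$. By (F5) and~(\ref{eq.fish}),
\begin{equation}\label{eq.meas}
I(R_0;Y|X)\le I(R_0;G^*|X)\le C\sqrt\tau\,k .
\end{equation}

{\em Step 4: the list.} For small $\tau$,
$$\E|Y-R_j|^2\le2t^*k+2(sk+w^2)\le7t_0k .$$
Projecting $R_j$ onto $[0,q]^k$ does not increase its distance from $Y$. Take the list of Lemma~\ref{lm.net} with $\eta^2=t_0$. It does not depend on the input. Let $V'$ be the first index that works for the starting point $R_0$. The mean square $W_2$-distance between $P_{Y|R_0}$ and member $V'$ is at most $16t_0k$.

Let $Q_v$ be the law obtained from member $v$ by rounding each coordinate to a nearest element of $\Y$. A wrongly rounded coordinate contributes at least $\frac14$ to the squared distance. By convexity of $\db$,
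$$\E\,\db(P_{Y|V'},Q_{V'})\le64t_0 .$$

{\em Step 5: an index generated from the input.} Draw $V$ from $X$ through the channel $P_{V'|X}$, with fresh randomness. The laws $P_{Y|V=v}$ and $P_{Y|V'=v}$ are mixtures of $W^k(\cdot|x)$ and of $P_{Y|X=x,V'=v}$ respectively, with the same weights. By~(\ref{eq.marton}), (\ref{eq.meas}) and Jensen's inequality, their $\db$-distance averaged over $v$ is at most $\delta=C\tau^{1/4}$. Therefore $\E\,\db(P_{Y|V},Q_V)\le64t_0+\delta$.

Since $X-Y-V'$ is a Markov chain, (\ref{eq.fano}) gives
$$I(V;X|Y)=I(V';X)-I(V;Y)\le I(V';Y)-I(V;Y)\le k\,\omega(\delta).$$
Choose first $t_0$ with $64t_0\le\varepsilon/2$, and then $\tau$ with $\delta\le\varepsilon/2$ and $\omega(\delta)\le\varepsilon$. \eop

\section{An attack on protocols with long messages}\label{sc.att}

We return to the notation of Section~\ref{sc.pre}.

\begin{thm}\label{th.conv}
For every finite memoryless source and every $\varepsilon>0$ there is $c$ such that, for all $k\ge2$, every one-message protocol with $\ell\ge k^c$ and $P_f<1-1/k$ satisfies
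$$\Big(1-P_f-\frac1k\Big)\ln\frac1{P_d}\le k(S+\varepsilon)+\ln2 .$$
\end{thm}

{\em Proof.} Let $m$ be uniform and independent of the source, and put $U=(m,T)$. For each value $u$, apply Theorem~\ref{th.str} with accuracy $\varepsilon'$ to the channel $P_{Y|X}$ and the input law $P_{X^k|U=u}$. The list is the same for all $u$. This gives an index $V$ with at most $e^{k^{c'}}$ values, drawn from $(U,X^k)$, such that
$$I(V;X^k|U,Y^k)\le\varepsilon'k,\qquad\E\,\db(P_{Y^k|U,V},Q_V)\le\varepsilon' .$$
By convexity, also $\E\,\db(P_{Y^k|V},Q_V)\le\varepsilon'$. The triangle inequality and~(\ref{eq.fano}) give
\begin{equation}\label{eq.a}
I(U;Y^k|V)\le k\,\omega(2\varepsilon').
\end{equation}
The chain $(U,V)-X^k-(Y^k,Z^k)$ is Markov. By Theorem~\ref{th.AC}(a),
\begin{eqnarray}
I(V;Y^k|U,Z^k)&\le&I(V;X^k|U,Z^k)\nonumber\\
&=&I(V;X^k|U,Y^k)+I(V;Y^k|U)-I(V;Z^k|U)\nonumber\\
&\le&k(S+\varepsilon').\label{eq.b}
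\end{eqnarray}

Let $P$ be the joint law just defined. The adversary requests a uniform message, receives $U$, and acts as follows.
\begin{enumerate}
\item She draws an index $v$ from $P(v|U,Z^k)$.
\item She draws a pair $u'=(m',t')$ from $P_{U|V}(\cdot|v)$ and delivers it to B.
\end{enumerate}
As in~\cite{M00}, we estimate her success by a divergence. Writing $y,z$ for strings, the law of this experiment and the law with which we compare it are
\begin{eqnarray*}
P^{\rm att}(u,y,z,v,u')&=&P(u,y,z)\,P(v|u,z)\,P_{U|V}(u'|v),\\
P^*(u,y,z,v,u')&=&P(u,y,z,v)\,P_{U|V,Y^k}(u'|v,y).
\end{eqnarray*}
Under $P^*$, the triple $(U',V,Y^k)$ has the same law as $(U,V,Y^k)$. By~(\ref{eq.a}) and~(\ref{eq.b}), for a suitable $\varepsilon'$,
$$D(P^*\|P^{\rm att})=I(V;Y^k|U,Z^k)+I(U;Y^k|V)\le k(S+\varepsilon).$$

The same equality of laws shows that under $P^*$ user B accepts $U'$ with probability at least $1-P_f$. Moreover, under $P^*$ the message $m'$ is a guess of the uniform message $m$ made from $(V,Y^k)$ alone. Hence
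$$P^*(m'=m)\le2^{-\ell}e^{k^{c'}}q^k\le1/k$$
if $c$ is large enough.

Thus the event of deception has probability at least $1-P_f-1/k$ under $P^*$, and at most $P_d$ under $P^{\rm att}$. Data processing for this event gives
$$D(P^*\|P^{\rm att})\ge(1-P_f-1/k)\ln(1/P_d)-\ln2,$$
which proves the theorem. \eop

\begin{thm}\label{th.gap}
For one-message authentication with exponentially small $P_f$ and $P_d$, every finite memoryless source is of exactly one of three types.
\begin{enumerate}
\item It is simulatable. Then no length is attainable.
\item It is not simulatable and $S=0$. Then some length $\Omega(k)$ is attainable, and every attainable length is bounded by a polynomial. The degree depends only on the source and on the error exponent $\gamma$.
\item It is not simulatable and $S>0$. Then $e^{Rk}$ is attainable for every $0<R<S$.
\end{enumerate}
In particular, if some attainable length is not polynomially bounded, then an exponential length is attainable.
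\end{thm}

{\em Proof.} The first case was noted in Section~\ref{ss.known}, and the attainable lengths are given by Theorem~\ref{th.hyb}. In the second case, apply Theorem~\ref{th.conv} with $\varepsilon=\gamma/2$. For large $k$ its inequality contradicts $P_f,P_d\le e^{-\gamma k}$, so $\ell<k^c$. \eop

\begin{corol}\label{co.sat}
In the satellite model, no length is attainable if $\pi_E\le\pi_A$. If $\pi_A<\pi_E\le\pi_B$, a length is attainable if and only if it is polynomially bounded. If $\pi_E>\max\{\pi_A,\pi_B\}$, an exponential length is attainable.
\end{corol}

{\em Proof.} If $\pi_E\le\pi_A$, then E simulates $X$ by adding noise. Otherwise take $f=\pm1$ on the two values of $Y$. The two sides of~(\ref{eq.ms}) are then $(1-2\pi_A)^2(1-2\pi_B)^2$ and $(1-2\pi_E)^2(1-2\pi_B)^2$. So Theorem~\ref{th.poly} applies, and in particular the source is not simulatable.

If $\pi_E\le\pi_B$, the channel $X\to Y$ is a degraded version of $X\to Z$, so $S=0$. If $\pi_E>\pi_B$, then $S\ge I(X;Y)-I(X;Z)>0$. \eop

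\begin{corol}\label{co.ind}
Suppose that $Y$ and $Z$ are independent given $X$, that the source is not simulatable, and that $S=0$. Then a length is attainable if and only if it is polynomially bounded.
\end{corol}

{\em Proof.} Here $\E[f(Y)|Z]$ is a conditional expectation of $\E[f(Y)|X]$. If~(\ref{eq.ms}) failed for every $f$, the two would agree almost surely for every $f$. Then $X-Z-Y$ would be a Markov chain, and the channel $P_{X|Z}$ would simulate $X$. So Theorems~\ref{th.poly} and~\ref{th.gap} both apply. \eop

\begin{rmk}
The requirement of exponential security cannot be relaxed. Let $\pi_A<\pi_E\le\pi_B$ and let $\gamma_k\to0$ be any positive sequence. For each fixed $d$, Theorem~\ref{th.poly} gives length $k^d$ with $P_f,P_d\le e^{-\gamma_kk}$ for all large $k$. Letting $d$ grow slowly enough gives a superpolynomial length with these errors, although $S=0$.
\end{rmk}

\section{Conclusions}\label{sc.con}

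For finite memoryless sources and exponentially small errors, superpolynomially long messages can be authenticated in one transmission only if the source yields a one-way secret key at a positive rate. When it does, and authentication is possible at all, a hybrid protocol in the style of~\cite{YKM,YKMB} reaches exponential lengths. When it does not, the users may still reach every polynomial length. Table~\ref{tb.1} summarizes the satellite model.

\begin{table}[h]
\centering
\caption{Attainable lengths in the satellite model}\label{tb.1}
\begin{tabular}{|c|c|c|}\hline
Channels & Protocol & Attainable lengths\\ \hline
$\pi_E\le\pi_A$ & none & none\\ \hline
$\pi_A<\pi_E\le\pi_B$ & tensor & exactly the polynomially bounded ones\\ \hline
$\pi_E>\max\{\pi_A,\pi_B\}$ & hybrid & include $e^{Rk}$ for all $0<R<S$\\ \hline
\end{tabular}
\end{table}

Two questions about the polynomial case remain open. We have not found the best degree for a given exponent $\gamma$, and the degree supplied by Section~\ref{sc.str} is very large. Also, for sources of the second type that violate~(\ref{eq.ms}) for every $f$, we do not know whether all polynomial lengths are attainable.

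\end{document}
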